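\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sat}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\bf What missing edges are worth: honest confidence intervals after causal submodel selection in linear Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much can be gained by selecting a causal submodel, if the confidence interval for the causal effect must remain valid when the submodel is wrong. The setting is a linear Gaussian model with $n$ observations, $p$ pre-exposure covariates, no unmeasured confounding, and covariance eigenvalues in a known range. Coverage is required over the complete graph, without sparsity or faithfulness. For every DAG with a sparse covariate subgraph, we show that the shortest attainable expected length, in the worst case over that DAG's model, has order
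\[
n^{-1/2}+r(q_A)\,r(q_Y),\qquad r(q)=\min\{1,\ p^{1/4}(n+q)^{1/2}/n\},
\]
where $q_A$ and $q_Y$ count the covariate parents of the exposure and the outcome. The formula holds for any covariate subgraph if both counts are at most $n/20$. A factor becomes $1$ if the corresponding parents contain a clique of size $n^{1+\epsilon}$. For $p\ge n^{1+\epsilon}$, no valid interval shrinks uniformly over the complete graph. Yet a submodel with few edges into the exposure or the outcome permits shrinking intervals exactly when $p=o(n^2)$. If every covariate is a confounder, sparsity among the covariates permits them exactly when $p=o(n^{4/3})$, although it leaves the adjustment set unchanged. The optimal intervals invert two pooled equivalence tests.
\end{abstract}

\section{Introduction}

A causal graph is often selected as a means to an end. The analyst wants the effect of one exposure on one outcome, and the missing edges of the graph justify a simpler analysis than the complete graph would. Malinsky (2024) calls this the context of submodel selection and argues that it demands caution. An extra edge may cost efficiency, while a wrongly deleted edge can cause bias, so an edge should be deleted only after an equivalence test has shown the association to be small. He proves that the resulting skeleton contains the true one with probability tending to one. The proof takes the dimension as fixed and assumes that nonzero partial correlations exceed the chosen tolerance, a condition that can be very restrictive (Uhler et al., 2013).

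This leaves a basic question open. The most cautious analyst deletes nothing and adjusts for everything. What does deleting an edge buy, once we account for the possibility that the edge is present but too weak to see? We make the question precise by requiring a confidence interval to be \emph{honest}, meaning that it covers the effect under every distribution of the complete graph. We then ask how short it can be when a submodel happens to be true.

There is reason to expect that nothing is gained. Honest intervals for linear functionals generally fail to adapt to smaller models (Low, 1997; Armstrong et al., 2020). In high-dimensional regression, Cai and Guo (2017) show that an interval valid for all $k$-sparse coefficient vectors must have length at least of order $k\log p/n$ even at much sparser ones, for $k$ up to about $\min\{\sqrt p,\,n/\log p\}$. Methods such as double selection (Belloni et al., 2014) accordingly assume sparsity. Bradic et al.\ (2022) allow a dense outcome regression, but their short intervals assume a sparse exposure regression.

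Our contributions are as follows. All of them concern Gaussian data with pre-exposure covariates, no unmeasured confounding, and known eigenvalue bounds. First, we give an equivalence testing procedure that turns a selected graph into an honest interval, whether or not the graph is right (Theorem~\ref{thm:1} and Lemma~\ref{lem:fits}). Second, we bound the best possible length from above and below for every DAG (Theorem~\ref{thm:2}). The bounds match up to constants whenever the covariate subgraph is sparse, and also for several classes of dense graphs. They show that selection cannot improve the order of the length when $p\le n/2$ or $p\ge n^2$, and that in between it can make the difference between constant and vanishing length. They also show that missing edges \emph{among the covariates} can be exploited when $p=o(n^{4/3})$, even though their absence cannot itself be verified once $p/n\to\infty$. Third, when exposure and outcome each have either few parents or all covariates as parents, and the covariate subgraph is sparse or complete, a single interval attains the optimal order for $n^{1+\epsilon}\le p\le n^2$ without being told the graph (Theorem~\ref{thm:3}).

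The upper bounds use known ideas. Bias that factors into two errors, and its correction by higher-order statistics, go back to Robins et al.\ (2008). Kong and Valiant (2018) and Chen et al.\ (2024) estimate related polynomials in the covariance matrix, and Balakrishnan et al.\ (2023) study the product of errors when their sizes are assumed. Estimating the error of a fit on fresh data underlies the confidence balls of Robins and van der Vaart (2006) and Nickl and van de Geer (2013), and $p^{1/4}/\sqrt n$ is the dense detection boundary of Ingster et al.\ (2010). Liu et al.\ (2020) use higher-order statistics to detect that an interval undercovers, whereas we need to certify that it covers. Among lower bounds, the closest is that of Verzelen and Gassiat (2018), who show that explained variance cannot be estimated consistently when $p\ge n^{1+\epsilon}$ and the design covariance is unknown. Our construction shares their aim of hiding a functional behind finitely many estimable moments, but it must also place one hypothesis inside a prescribed graphical model. Finally, Chang et al.\ (2024) and Zhao (2026) study inference after causal discovery when edge orientations are uncertain. Here the roles of the variables are known and the difficulty is their number. To our knowledge the length formula and the $n^{4/3}$ threshold are new.

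\section{Background}

\subsection{Graphs and Models}

Let $X=(A,W,Y)$ consist of a scalar exposure, $p\ge2$ covariates, and a scalar outcome. Write $Z=(A,W)$. We assume the following throughout.
\begin{itemize}
\item[(A1)] The data are $n$ independent draws from $N(0,\Sigma)$. The covariates precede $A$, which precedes $Y$, and there is no unmeasured confounding. The causal effect $\theta=\theta(\Sigma)$ is therefore the coefficient of $A$ in the regression of $Y$ on $Z$.
\item[(A2)] The eigenvalues of $\Sigma$ lie in $[1/M,M]$, for a known $M>1$.
\end{itemize}
The set $\Sat$ of all such $\Sigma$ is the \emph{saturated model}, the model of the complete graph. Since $\theta^2\Var(A\mid W)\le\Var(Y)$, we have $|\theta|\le M$ on $\Sat$.

Every DAG $\G$ below respects the order in (A1). Let $\Sat(\G)$ be the set of $\Sigma\in\Sat$ that are Markov with respect to $\G$. Coefficients may vanish, so $\G_0\subseteq\G$ implies $\Sat(\G_0)\subseteq\Sat(\G)$. For $J\in\{A,Y\}$, let $q_J$ be the number of covariates that are parents of $J$.

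The \emph{moral graph on the covariates} joins two covariates if they are adjacent or have a common child among the covariates. We say that $\G$ has \emph{sparse covariates} if the degrees in this graph are at most
\[
s_p=p^{1/4}/\sqrt{\log p}.
\]
On $\Sat(\G)$, each column of $\Sigma_W^{-1}$ then has at most $s_p+1$ nonzero entries (Lauritzen, 1996). Sparse covariates place no restriction on the edges into $A$ and $Y$.

\subsection{Measuring the value of a submodel}

Fix $\alpha\in(0,1/2)$. An interval $I$ computed from the data is \emph{honest} if $P_\Sigma(\theta(\Sigma)\in I)\ge1-\alpha$ for every $\Sigma\in\Sat$. Define
\[
\ell(\G)=\inf_{I\text{ honest}}\ \sup_{\Sigma\in\Sat(\G)}\E_\Sigma|I|,
\]
where $|I|$ is the length. The interval may be designed for $\G$, but it may not assume $\G$. So $\ell(\G)$ is the best that a cautious analyst can do after being handed a graph that turns out to be correct. A lower bound on $\ell(\G)$ applies to every honest pipeline of selection followed by inference, whether constraint-based or score-based.

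We also fix $\epsilon>0$. Constants $c,C,n_0$ depend only on $M,\alpha,\epsilon$ and may change from line to line, and we always take $n\ge n_0$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_A,e_Y$ for coordinate vectors.

\section{An Equivalence Testing Approach to Bound the Bias}

A tolerance on individual edges does not control bias when there are many of them. Suppose the covariates and errors are independent standard normal, and each covariate has coefficient $\delta$ in the equations for $A$ and $Y$. Omitting the covariates biases the effect by $p\delta^2/(1+p\delta^2)$. With $\delta$ of order $n^{-1/2}$, the bias is already of constant order when $p$ is comparable to $n$. We therefore test all omitted edges together, once for the exposure and once for the outcome.

\subsection{The bias as a product}

Let $\beta$ be the coefficient vector in the regression of $Y$ on $Z$, and put
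\[
x^*=(\Sigma_Z^{-1}e_A,\,0),\qquad y^*=(-\beta,\,1).
\]
Then $y^{*\top}X$ is the outcome residual, and $x^{*\top}X$ is the exposure residual divided by its variance. Both vectors have norm at most $M$. For any $x$ with last coordinate $0$ and any $y$ with last coordinate $1$, define
\[
R_A=(\Sigma x)_Z-e_A=\Sigma_Z(x-x^*)_Z,\qquad R_Y=(\Sigma y)_Z=\Sigma_Z(y-y^*)_Z .
\]
Since $x^\top\Sigma y=x_Z^\top R_Y$ and $e_A^\top\Sigma_Z^{-1}R_Y=y_A+\theta$,
\begin{equation}\label{eq:id}
\theta=-y_A+x^\top\Sigma y-R_A^\top\Sigma_Z^{-1}R_Y .
\end{equation}
The last term is at most $M\|R_A\|\|R_Y\|$ in absolute value. The vectors $R_A$ and $R_Y$ measure the associations that $x$ and $y$ leave unexplained.

\subsection{Tests using pooled residual covariances}

Split the sample into seven folds of size $m=\lfloor n/7\rfloor$: three training folds and four test folds. A \emph{fit} is a rule, which may depend on the training folds, that turns one test fold into a vector in $\mathbb R^{p+2}$. An exposure fit $\hat x$ has last coordinate $0$, and an outcome fit $\hat y$ has last coordinate $1$. A fit has \emph{size} $t\le p$ if, for every $\Sigma\in\Sat$ and conditionally on the training folds,
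\begin{itemize}
\item its mean has norm at most $L$,
\item its covariance matrix has norm at most $L/n$, and
\item at most $t+1$ of its coordinates are random.
\end{itemize}
Here $L$ is a constant depending only on $M$. Let $x,y$ be the conditional means of $\hat x,\hat y$, and let $R_A,R_Y$ refer to them. The \emph{errors} of the fits are
\[
d_A=(\E\|x-x^*\|^2)^{1/2},\qquad d_Y=(\E\|y-y^*\|^2)^{1/2}.
\]
Only the mean of a fit has to be accurate. If $t$ is much larger than $n$, the fit itself may be almost entirely noise.

Let $\widehat\Sigma^{(i)},\hat x^{(i)},\hat y^{(i)}$ be the second-moment matrix and the fits from test fold $i$. Define
\begin{align*}
\hat\theta&=-\hat y^{(3)}_A+\hat x^{(1)\top}\widehat\Sigma^{(2)}\hat y^{(3)},\\
Q_A&=\big\langle(\widehat\Sigma^{(2)}\hat x^{(1)})_Z-e_A,\ (\widehat\Sigma^{(4)}\hat x^{(3)})_Z-e_A\big\rangle,\\
Q_Y&=\big\langle(\widehat\Sigma^{(2)}\hat y^{(1)})_Z,\ (\widehat\Sigma^{(4)}\hat y^{(3)})_Z\big\rangle .
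\end{align*}
Each $Q_J$ is conditionally unbiased for $\|R_J\|^2$. For fits of sizes $t_A,t_Y$, put
\[
\rho(t)=\frac{p^{1/4}(n+t)^{1/2}}{n},\qquad U_J^2=2\max\{Q_J,0\}+C_1\rho(t_J)^2 .
\]
The equivalence test of
\[
H_0:\|R_J\|\ge\delta\qquad\text{against}\qquad H_1:\|R_J\|<\delta
\]
rejects when $U_J<\delta$. No tolerance has to be chosen in advance, since $U_J$ marks the point above which every tolerance is rejected. The interval is
\begin{equation}\label{eq:ci}
\hat\theta\ \pm\ \Big\{C_2\sqrt{(n+t_A)(n+t_Y)/n^3}+M\,U_AU_Y\Big\}.
\end{equation}

\begin{Thm}\label{thm:1}
Assume (A1) and (A2). There are constants $C_1,C_2$ such that, for any fits of sizes $t_A,t_Y$, the interval \eqref{eq:ci} is honest. At every $\Sigma\in\Sat$ its expected length is at most
\[
C\big\{n^{-1/2}+(d_A+\rho(t_A))(d_Y+\rho(t_Y))\big\}.
\]
\end{Thm}

Proofs are in the Appendix.

\subsection{Choosing the fits}

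We use four kinds of fit. Below, $S$ is a set of covariates, intended to contain the covariate parents of $A$ or of $Y$. Let $\Pi_S$ set the coordinates outside $S$ to zero. Write $a=\Cov(W,A)$, $b=\Cov(W,Y)$, $K=\Sigma_W^{-1}$ and $D=\Var(A\mid W)$.

\begin{itemize}
\item[(F0)] \emph{No information.} Take $\hat x=0$ or $\hat y=e_Y$.

\item[(F1)] \emph{A given set with $|S|\le n/20$.} On the test fold, regress $A$ on $W_S$, obtaining coefficients $\hat\pi$ and residual sum of squares $\mathrm{RSS}$. Take $\hat x=(1,-\hat\pi,0)\,(m-|S|-2)/\mathrm{RSS}$. For the outcome, take $\hat y=(-\hat\beta,1)$, where $\hat\beta$ comes from regressing $Y$ on $(A,W_S)$. Other coordinates are zero.

\item[(F2)] \emph{A given set of any size, with sparse covariates.} From the training folds compute estimates $\tilde K,\tilde D,\tilde\theta$ with $\|\tilde K\|\le M$, $\tilde D\in[1/M,M]$ and $|\tilde\theta|\le M$. With $\hat a,\hat b$ computed on the test fold, take
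\[
\hat x=(1,\,-\Pi_S\tilde K\hat a,\,0)/\tilde D,\qquad
\hat y=(-\tilde\theta,\,-\Pi_S\tilde K(\hat b-\tilde\theta\hat a),\,1).
\]

\item[(F3)] \emph{Few parents, not given.} Take a sparse estimate of $x^*$ or $y^*$ from the training folds.
\end{itemize}
The training estimates in (F2) and (F3) come from linear programs that do not use a graph. They are specified in the Appendix.

\begin{Lem}\label{lem:fits}
Assume (A1), (A2) and $p\le n^2$, and for (F2) and (F3) assume $p\ge n/20$. Then (F0) and (F3) have size $0$, and (F1) and (F2) have size $|S|$. The error of (F0) is at most $M$. If $\Sigma\in\Sat(\G)$ and $S$ contains the covariate parents of $J$, then the fit for $J$ has error
\begin{itemize}
\item[(i)] zero under (F1);
\item[(ii)] at most $C\rho(0)$ under (F2), if $\G$ has sparse covariates;
\item[(iii)] at most $C\rho(0)$ under (F3), if $q_J\le s_p$.
\end{itemize}
\end{Lem}

\section{Theoretical Guarantees}

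Let $r(q)=\min\{1,\rho(q)\}$. Call $J\in\{A,Y\}$ \emph{light} in $\G$ if $q_J\le n/20$ or $\G$ has sparse covariates. Call it \emph{heavy} if its covariate parents include at least $n^{1+\epsilon}$ pairwise adjacent vertices. Put
\[
\underline r_J=\begin{cases}1&\text{if $J$ is heavy,}\\ r(q_J)&\text{otherwise,}\end{cases}
\qquad
\overline r_J=\begin{cases}r(q_J)&\text{if $J$ is light,}\\ 1&\text{otherwise.}\end{cases}
\]

\begin{Thm}\label{thm:2}
Assume (A1) and (A2). For all $n\ge n_0$, all $p\ge2$ and every DAG $\G$,
\[
c\,\big\{n^{-1/2}+\underline r_A\,\underline r_Y\big\}\ \le\ \ell(\G)\ \le\ C\,\big\{n^{-1/2}+\overline r_A\,\overline r_Y\big\}.
\]
The bounds match up to constants whenever each of $A$ and $Y$ is light or heavy. In particular, if $\G$ has sparse covariates, then $\ell(\G)$ has order $n^{-1/2}+r(q_A)r(q_Y)$.
\end{Thm}

Two regimes offer no gain in order. If $p\le n/2$, least squares on all covariates is honest and has length of order $n^{-1/2}$, and no submodel improves on this. If $p\ge n^2$, no honest interval shrinks uniformly even over the model of the empty graph. Table~\ref{tab} lists the principal cases in between.

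\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Parents of $A$ and of $Y$ & Covariate subgraph & Order of $\ell(\G)$ & Vanishes iff\\
\midrule
few for both & any & $\sqrt p/n$ & $p=o(n^2)$\\
few for one, all for the other & complete & $p^{1/4}/\sqrt n$ & $p=o(n^2)$\\
few for one, all for the other & sparse & $\min\{p^{1/4}/\sqrt n,\ p/n^{3/2}\}$ & $p=o(n^2)$\\
all for both & sparse & $\min\{1,\ p^{3/2}/n^2\}$ & $p=o(n^{4/3})$\\
all for both & complete & $1$ & never\\
\bottomrule
\end{tabular}
\caption{Optimal honest length for $n^{1+\epsilon}\le p\le n^2$. ``Few'' means at most $s_p$ covariates and ``all'' means all $p$ covariates.}
\label{tab}
\end{table}

In the first three rows, an analyst who simply trusted the graph would adjust for a small parent set and report an interval of length of order $n^{-1/2}$. The larger entries are the price of checking. The last row is the saturated model, so the improvement over that row is the value of the submodel.

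The fourth row is the least expected. Every covariate is a confounder, so the graph removes nothing from the adjustment set. Its only missing edges are among the covariates, and their absence cannot be verified: departures from an identity covariance of Frobenius norm $o(\sqrt{p/n})$ cannot be detected uniformly (Cai and Ma, 2013). But by \eqref{eq:id}, the estimate of $\Sigma_W^{-1}$ only needs to be right in the two directions $a$ and $b-\theta a$. The statistics $Q_A$ and $Q_Y$ check those directions without learning them, and each has resolution of order $p^{3/4}/n$.

The lower bound rests on one construction. Starting from a law in $\Sat(\G)$, we let a block of otherwise irrelevant covariates depend weakly, in a random direction, on two linear combinations. One involves $A$ and the other involves $Y$. The new law belongs to the saturated model, and its effect differs by a multiple of the product of the two strengths. The change goes unnoticed if the sample values of the combinations are hard to predict from the data. Many parents make them harder to predict, and a large clique of parents makes them hard enough that constant strengths can be hidden.

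\section{Selecting the submodel from data}

The upper bound in Theorem~\ref{thm:2} comes from an interval that is honest whichever graph is used to build it. So any structure learning algorithm that respects the order in (A1) may be run on a separate sample, and its output $\widehat\G$ used to choose the fits. Coverage holds regardless. If $\widehat\G$ is a supergraph of the truth, the conditional expected length obeys the upper bound for $\widehat\G$. Deleting a true edge can now affect length, but not coverage.

For the graphs in Table~\ref{tab}, no separate selection step is needed. For each of $A$ and $Y$, consider (F0), (F3), and (F2) with $S$ equal to all covariates. Form the nine intervals \eqref{eq:ci} with $\alpha/9$ in place of $\alpha$, and intersect them.

\begin{Thm}\label{thm:3}
Assume (A1), (A2) and $n^{1+\epsilon}\le p\le n^2$. This intersection is honest. Simultaneously for every DAG $\G$ described in Table~\ref{tab}, its expected length on $\Sat(\G)$ is at most $C\ell(\G)$.
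\end{Thm}

Neither faithfulness nor a minimum edge strength is required, because the procedure never has to decide whether an individual edge is present.

\section{Conclusion}

Caution in causal model selection can be imposed on the final interval rather than on each edge. In the linear Gaussian setting studied here, the gain from a submodel can then be computed, and pooled equivalence tests attain it for the classes of graphs in Theorem~\ref{thm:2}. The gain appears when the saturated model is too large to fit, and some of it comes from edges that play no role in adjustment criteria.

There are several limitations. Our bounds need not match when a vertex has more than $n/20$ parents, the covariates are not sparse, and those parents contain no large clique. We do not know the optimal order for such graphs in general. The results concern orders of magnitude, so they leave open constant-factor gains when $p$ is small. The constants come from Chebyshev's inequality and require $M$ to be known, and we have not evaluated the intervals empirically. We also assume that the covariates precede the exposure and suffice for adjustment. Normality is less central to Theorem~\ref{thm:1}, whose proof uses it only through the fourth-moment bound \eqref{eq:var} below, but it is used in the analysis of the particular fits.

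\section*{Appendix}

If $\widehat\Sigma$ is computed from one fold, then for fixed vectors $u,v$,
\begin{equation}\label{eq:var}
\Var(u^\top\widehat\Sigma v)=\frac{(u^\top\Sigma u)(v^\top\Sigma v)+(u^\top\Sigma v)^2}{m}\le\frac Cn\|u\|^2\|v\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Condition on the training folds. Put $\nu_J=(n+t_J)/n^2$, so that $\rho(t_J)^2=\sqrt p\,\nu_J$ and $n\nu_J\ge1$. The definition of size gives $\E\|\hat x\|^2\le Cn\nu_A$ and $\E\|\hat y\|^2\le Cn\nu_Y$.

\emph{The center.} The three folds in $\hat\theta$ are independent, so its mean is $-y_A+x^\top\Sigma y$. Conditioning first on $(\hat x,\hat y)$ and then on $\hat y$, and using \eqref{eq:var},
\[
\Var(\hat x^\top\widehat\Sigma\hat y)\le\frac Cn\E\|\hat x\|^2\,\E\|\hat y\|^2+\frac Cn\E\|\hat y\|^2+\frac Cn\|x\|^2\le Cn\nu_A\nu_Y .
\]
Also $\Var(\hat y_A)\le L/n$. Hence $\Var(\hat\theta)\le Cn\nu_A\nu_Y$. By Chebyshev's inequality, for large $C_2$, the center is within $C_2(n\nu_A\nu_Y)^{1/2}$ of its mean with probability at least $1-\alpha/3$.

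\emph{The tests.} The statistic $Q_A$ is the inner product of two independent copies of $\hat R=(\widehat\Sigma\hat x)_Z-e_A$, which has mean $R_A$. For a unit vector $u$,
\[
\Var(u^\top\widehat\Sigma\hat x)\le\frac Cn\E\|\hat x\|^2+\Var(u^\top\Sigma\hat x)\le C\nu_A .
\]
So $\Gamma=\Cov(\hat R)$ has norm at most $C\nu_A$, and
\[
\Var(Q_A)=\tr(\Gamma^2)+2R_A^\top\Gamma R_A\le C\big(p\nu_A^2+\nu_A\|R_A\|^2\big).
\]
With probability at least $1-\alpha/3$,
\[
\|R_A\|^2\le Q_A+C\big(\sqrt p\,\nu_A+\sqrt{\nu_A}\|R_A\|\big)\le Q_A+\tfrac12\|R_A\|^2+C\sqrt p\,\nu_A .
\]
For large $C_1$ this implies $\|R_A\|\le U_A$. The same argument applies to $Y$. When all three events hold, \eqref{eq:id} shows that \eqref{eq:ci} contains $\theta$. This proves honesty.

\emph{The length.} We have $\E\max\{Q_J,0\}\le\|R_J\|^2+\Var(Q_J)^{1/2}\le C(\|R_J\|^2+\sqrt p\,\nu_J)$. Averaging over the training folds gives $\E U_J^2\le C(d_J^2+\rho(t_J)^2)$, and Cauchy--Schwarz bounds $\E U_AU_Y$ as required. Finally, $(n\nu_A\nu_Y)^{1/2}=(n/p)^{1/2}\rho(t_A)\rho(t_Y)$. This is at most $\rho(t_A)\rho(t_Y)$ if $p\ge n$, and at most $2n^{-1/2}$ if $p<n$.
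\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fits}]
The claims for (F0) are immediate.

\emph{The fit (F1).} Let $q=|S|$. For any $\Sigma\in\Sat$, let $\pi_S$ and $D_S$ be the population coefficients and residual variance in the regression of $A$ on $W_S$. By normal regression theory, $\hat\pi$ has mean $\pi_S$ and covariance $D_S\Sigma_S^{-1}/(m-q-1)$. It is independent of $\mathrm{RSS}\sim D_S\chi^2_{m-q}$. The factor $(m-q-2)/\mathrm{RSS}$ has mean $1/D_S$ and variance $2/\{D_S^2(m-q-4)\}$. Since $m-q\ge cn$, every unit linear combination of $\hat x$ has variance at most $C/n$. The mean $(1,-\pi_S,0)/D_S$ is a column of the inverse covariance matrix of $(A,W_S)$, padded with zeros, so its norm is at most $M$. It equals $x^*$ when $S$ contains the parents of $A$.

Likewise, $\hat\beta$ is unbiased for the population coefficients of $Y$ on $(A,W_S)$, which have norm at most $M$, and its covariance has norm at most $C/n$. The mean of $\hat y$ is $y^*$ when $S$ contains the covariate parents of $Y$.

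\emph{Sparse columns.} We use the estimator of Cai et al.\ (2011). Let $\Sigma'$ be the covariance matrix of $W$, $Z$ or $X$, and $\widehat\Sigma'$ its estimate from the first training fold. Put $\lambda=C_0\sqrt{\log p/n}$. The entries of $\widehat\Sigma'-\Sigma'$ and $\widehat\Sigma'\Sigma'^{-1}-I$ are averages of centered products of two Gaussian variables with variances at most $M$. By Bernstein's inequality, for large $C_0$, all of them are at most $\lambda$ in absolute value except with probability $p^{-2}$. Work on this event.

Let $k_j$ be column $j$ of $\Sigma'^{-1}$, and let $\tilde k_j$ minimize $\|k\|_1$ subject to $\|\widehat\Sigma'k-e_j\|_\infty\le\lambda$. (Take $\tilde k_j=0$ if the program is infeasible.) Suppose that $k_j$ has at most $s=s_p+2$ nonzero entries and that $8Ms\lambda\le1$. Since $k_j$ is feasible, $h=\tilde k_j-k_j$ satisfies $\|h\|_1\le2\sqrt s\|h\|$ and $\|\widehat\Sigma'h\|_\infty\le2\lambda$. Therefore
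\[
\frac{\|h\|^2}{2M}\le\frac{\|h\|^2}{M}-\lambda\|h\|_1^2\le h^\top\widehat\Sigma'h\le4\lambda\sqrt s\,\|h\| .
\]
It follows that $\|h\|\le\|h\|_1\le16Ms\lambda\le C\rho(0)$.

All estimates below are truncated to bounded sets. So the exceptional event adds at most $Cp^{-2}\le C\rho(0)^2$ to their mean squared errors. If $8Ms\lambda>1$, then $\rho(0)\ge c$ and the claimed error bounds hold trivially.

\emph{The fit (F3).} For the exposure, take $\tilde k_A$ for $\Sigma'=\Sigma_Z$, project it onto the ball of radius $M$, and append $0$. For the outcome, take $\tilde k_Y$ for $\Sigma'=\Sigma$. Divide its $Z$-part by its last coordinate truncated to $[1/M,M]$, project onto the ball of radius $M$, and append $1$. The target columns are $x^*_Z$ and $(\Sigma^{-1})_{YY}\,y^*$, which have at most $q_A+1$ and $q_Y+2$ nonzero entries. This gives (iii).

\emph{The fit (F2).} Compute all columns $\tilde k_j$ for $\Sigma'=\Sigma_W$. Following Yuan (2010), choose the symmetric matrix closest to them in maximum column $\ell_1$ distance. If $\G$ has sparse covariates, its distance from $K$ in that norm, and hence in operator norm, is at most $C\rho(0)$. Truncate its eigenvalues to $[0,M]$ to obtain $\tilde K$. By Weyl's inequality this at most doubles the error, so $\E\|\tilde K-K\|^2\le C\rho(0)^2$.

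We have $D=\Sigma_{AA}-a^\top Ka$ and $\theta D=\Sigma_{AY}-a^\top Kb$. Estimate the right-hand sides using $\tilde K$, with $\Sigma_{AA}$, $\Sigma_{AY}$ and the left factor $a$ taken from the second training fold, and the right factors from the third. Given $\tilde K$, the biases are at most $C\|\tilde K-K\|$. By \eqref{eq:var}, the variances are at most $C(1/n+p/n^2)$, which is at most $C\rho(0)^2$ because $p\le n^2$. Truncate the first estimate to $[1/M,M]$ to obtain $\tilde D$. Divide the second by $\tilde D$ and truncate to $[-M,M]$ to obtain $\tilde\theta$. Both have mean squared error at most $C\rho(0)^2$.

Given the training folds, the fits are affine functions of $(\hat a,\hat b)$ with bounded coefficients and at most $|S|$ random coordinates. By \eqref{eq:var} they have size $|S|$ for every $\Sigma\in\Sat$. Finally,
\[
x^*=(1,-Ka,0)/D,\qquad y^*=(-\theta,-K(b-\theta a),1).
\]
On $\Sat(\G)$ the vectors $Ka$ and $K(b-\theta a)$ are supported on the covariate parents of $A$ and of $Y$, so the relevant $\Pi_S$ leaves them unchanged. Hence the means $x,y$ are within $C(\|\tilde K-K\|+|\tilde D-D|+|\tilde\theta-\theta|)$ of $x^*,y^*$. This gives (ii).
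\end{proof}

The lower bound needs linear combinations that involve a given variable $J$, but whose sample values are hard to predict. The next lemma supplies them. Its $o(1)$ terms are as $n\to\infty$ with $k$ fixed, uniformly in $N$.

\begin{Lem}\label{lem:hide}
There is an absolute constant $B$ with the following property. Fix an integer $k\ge0$ and $\tau\in(0,1/32]$, and let $N\ge Bn$. Let $W_U$ consist of $kN$ covariates. There is a prior on pairs $(\Omega,g)$, where $\Omega$ is a precision matrix for $(J,W_U)$ and $g$ is a coefficient vector, such that:
\begin{itemize}
\item[(a)] $\|\Omega-I\|\le8\tau$ and $\|g\|\le2$. The coefficient of $J$ in $g$ is a nonzero number depending only on $k$ and $\tau$. If $k=1$, then $W_U$ is standard normal under $\Omega$.
\item[(b)] Draw $(\Omega,g)$ and then $n$ observations from $N(0,\Omega^{-1})$. Let $\zeta\in\mathbb R^n$ list the values of $g^\top(J,W_U)$. With probability $1-o(1)$, the posterior law of $\zeta$ given the observations is at most $1+o(1)$ times a Gaussian law with covariance norm at most $3$ and mean of squared norm at most $8n(Bn/N)^k$.
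\end{itemize}
\end{Lem}

\begin{proof}
For $k=0$ take $\Omega=1$ and $g=1$. The posterior is a point mass at the observed values of $J$, which is a degenerate Gaussian law. Now let $k\ge1$.

\emph{The prior.} Let $H$ be the tridiagonal matrix indexed by $0,\dots,k$ with ones on the diagonal and $\tau$ next to it. Put $\Theta=H^{-1}-I$, so $\|\Theta\|\le4\tau\le1/8$. Split $W_U$ into blocks $W_1,\dots,W_k$ of size $N$. For $v=(v_1,\dots,v_k)$ with $v_j\in\mathbb R^N$, define scores $z_0=J$ and $z_j=v_j^\top W_j$. Let $\Omega_v$ be the matrix of the quadratic form
\[
J^2+\|W_U\|^2+z^\top\Theta z,
\]
and let $g$ be the coefficient vector of $\sum_{l=0}^k(H^{-1})_{kl}\,z_l$. Give $v$ the prior density proportional to
\[
\exp(-N\|v\|^2/2)\ \det(\Omega_v)^{-n/2}\ \mathbf 1\{\max_j\|v_j\|^2\le2\}.
\]
On its support, $\|\Omega_v-I\|\le2\|\Theta\|\le8\tau$ and $\|g\|\le\sqrt2\,\|H^{-1}\|\le2$. The coefficient of $J$ is $(H^{-1})_{k0}=(-\tau)^k/\det H\ne0$. If $k=1$, the marginal precision of $W_U$ is
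\[
I+\Big(\Theta_{11}-\frac{\Theta_{01}^2}{1+\Theta_{00}}\Big)v_1v_1^\top=I,
\]
since both terms in parentheses equal $\tau^2/(1-\tau^2)$. This proves (a).

\emph{A likely event.} From now on $J\in\mathbb R^n$, $W_j\in\mathbb R^{n\times N}$ and $z_j=W_jv_j\in\mathbb R^n$ denote sample values. Put $G_j=W_jW_j^\top/N$. Given $v$, the rows of $W_j$ have identity covariance except in the direction $v_j$, where the variance is at most $4/3$. So $NG_j$ is a standard Wishart matrix with $N-1$ degrees of freedom plus a rank-one term whose norm is at most $2n$ with probability $1-o(1)$. The singular values of an $n\times(N-1)$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt{N-1}$ with probability at least $1-2e^{-n/2}$ (Davidson and Szarek, 2001). Hence, for a large absolute constant $B\ge16$, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|J\|^2\le2n,\qquad \max_j\|G_j\|\le2,\qquad \omega:=\max_j\|I-G_j^{-1}\|\le\tfrac14\sqrt{Bn/N}\le\tfrac14 .
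\end{equation}
Fix data satisfying \eqref{eq:good}.

\emph{The posterior.} The determinant in the prior cancels the one in the likelihood. The posterior density of $v$ is therefore proportional to
\[
\exp\Big(-\frac N2\|v\|^2-\frac12\sum_{j,l=0}^k\Theta_{jl}\langle z_j,z_l\rangle\Big)\ \mathbf 1\{\max_j\|v_j\|^2\le2\}.
\]
The exponent is quadratic in $v$. Its negative Hessian is at least $(N-2N\|\Theta\|)I\succeq(3N/4)I$. Its gradient at zero has norm at most $\|\Theta\|\sqrt{2N}\sqrt{2n}$. So without the indicator this is a Gaussian law $\gamma$, with covariance norm at most $4/(3N)$ and mean of norm at most $\frac13\sqrt{n/N}\le1/12$. Since $1/12+\sqrt{4/3}<\sqrt2$, the chi-squared law of large numbers shows that the indicator equals one with $\gamma$-probability $1-o(1)$. Thus the posterior is at most $(1+o(1))\gamma$.

When $v\sim N(0,I/N)$, the scores $z_j$ are independent with laws $N(0,G_j)$. The remaining factor in $\gamma$ depends only on the scores. So under $\gamma$ the vector $(z_1,\dots,z_k)$ is Gaussian with precision
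\[
\mathrm{diag}(G_1^{-1},\dots,G_k^{-1})+(\Theta_{jl}I)_{j,l\ge1}\ \succeq\ \tfrac58I .
\]
Consequently $\zeta=\sum_l(H^{-1})_{kl}z_l$ has covariance norm at most $(9/8)^2(8/5)\le3$.

\emph{The mean.} Let $\mu_j$ be the $\gamma$-mean of $z_j$, with $\mu_0=J$. These satisfy $G_j^{-1}\mu_j+\sum_{l=0}^k\Theta_{jl}\mu_l=0$ for $j\ge1$. Put $f_j=\sum_l(H^{-1})_{jl}\mu_l$ for $0\le j\le k$, and $f_{k+1}=0$. The mean of $\zeta$ is $f_k$. For $j\ge1$,
\[
f_j=(I-G_j^{-1})\mu_j=(I-G_j^{-1})(f_j+\tau f_{j-1}+\tau f_{j+1}),
\]
where the second equality uses $\mu=Hf$. If $\|f_{j+1}\|\le\|f_j\|$, this gives $(1-\omega-\tau\omega)\|f_j\|\le\tau\omega\|f_{j-1}\|$, and so $\|f_j\|\le\omega\|f_{j-1}\|$. By downward induction from $j=k$, that inequality holds for all $j\ge1$. Also $J=f_0+\tau f_1$, so $\|f_0\|\le2\|J\|$. Therefore $\|f_k\|^2\le4\omega^{2k}\|J\|^2\le8n(Bn/N)^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
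\emph{Upper bound.} If $p\ge n^2$, then $r\equiv1$ and the interval $[-M,M]$ suffices. Otherwise $\rho(0)\le1$. If $\overline r_J=1$, use (F0) for $J$. If not, $J$ is light and $\overline r_J=\rho(q_J)$. Take $S$ to be its covariate parents, and use (F1) if $q_J\le n/20$ and (F2) otherwise. In each case Lemma~\ref{lem:fits} gives $d_J+\rho(t_J)\le C\overline r_J$ on $\Sat(\G)$. Apply Theorem~\ref{thm:1}.

\emph{Lower bound: reduction to testing.} Let $P_0$ be a mixture of $n$-sample laws from $\Sat(\G)$ with $\theta=0$. Let $P_1$ be a mixture of $n$-sample laws from $\Sat$ with $|\theta|\ge\Delta$. Under $P_0$, an honest interval contains $0$ with probability at least $1-\alpha$. It also contains a point of absolute value at least $\Delta$ with probability at least $1-\alpha-\mathrm{TV}(P_0,P_1)$. Hence
\begin{equation}\label{eq:test}
\ell(\G)\ge\Delta\,\{1-2\alpha-\mathrm{TV}(P_0,P_1)\}.
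\end{equation}
Compare $\Sigma=I$ with the matrix that differs from it only by $\Cov(A,Y)=c/\sqrt n$. The $n$-sample Kullback--Leibler divergence is $O(c^2)$, so for small $c$ we get $\ell(\G)\ge c'n^{-1/2}$. If $p<n$, then neither vertex is heavy and $r(q_A)r(q_Y)\le2n^{-1/2}$, so we are done. Assume $p\ge n$.

\emph{The null mixture.} For each $J\in\{A,Y\}$, choose a pool of covariates and integers $k_J,N_J$ as follows.
\begin{itemize}
\item If $J$ is heavy, the pool is a clique of at least $n^{1+\epsilon}$ covariate parents. Take $k_J=\lceil2/\epsilon\rceil$, and let $N_J$ be the pool size divided by $3k_J$, rounded down.
\item If $J$ is not heavy and $q_J\ge3(B+1)n$, the pool is its set of covariate parents. Take $k_J=1$ and $N_J=\lfloor q_J/3\rfloor$.
\item Otherwise the pool is empty. Take $k_J=0$ and $N_J=\lceil Bn\rceil$.
\end{itemize}
Choose disjoint subsets $U_A,U_Y$ of the pools, of sizes $k_AN_A$ and $k_YN_Y$. This is possible by choosing from the smaller pool first, since each subset takes at most a third of its pool. The set $T$ of remaining covariates has $|T|\ge p/3$.

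Apply Lemma~\ref{lem:hide} independently to $(A,W_{U_A})$ and $(Y,W_{U_Y})$, with $\tau=\min\{1/32,(1-1/M)/16\}$. Let $W_T$ be standard normal and independent of the rest. This defines $P_0$.

Each law in the mixture has $\theta=0$, and its precision matrix is within $(1-1/M)/2$ of $I$. The conditional laws of $A$ and $Y$ involve only their parents. The covariates are independent except within cliques of $\G$, where any joint law factorizes according to $\G$. So each law lies in $\Sat(\G)$.

\emph{The alternative mixture.} Let $\eta>0$ be a small constant, and set
\[
\sigma_J^2=n(Bn/N_J)^{k_J},\qquad w_J^2=\eta\min\{1,\sqrt p/\sigma_J^2\}.
\]
We claim that $w_J^2\ge c\eta\,\underline r_J^2$. If $J$ is heavy, then $N_J/(Bn)\ge cn^\epsilon$, so $\sigma_J^2\le1$ for large $n$. In the second case, $\sqrt p/\sigma_J^2=\sqrt p\,N_J/(Bn^2)\ge c\rho(q_J)^2$. In the third, $\sqrt p/\sigma_J^2=\sqrt p/n\ge c\rho(q_J)^2$.

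Under $P_1$, generate everything except $W_T$ as under $P_0$. Draw $u$ uniformly from $\{\pm|T|^{-1/2}\}^T$, once for the whole sample. For each observation set
\[
W_T=\xi u+\text{standard normal noise},\qquad
\xi=w_A\,g_A^\top(A,W_{U_A})+w_Y\,g_Y^\top(Y,W_{U_Y}),
\]
where $g_A,g_Y$ are the vectors from Lemma~\ref{lem:hide}. Given $u$ and the prior draws, the observations are independent and Gaussian. In the quadratic form of the precision matrix, $\|W_T\|^2$ is replaced by $\|W_T-\xi u\|^2$. The coefficient vector of $\xi$ has squared norm at most $8\eta$, so the precision matrix moves by at most $\sqrt{8\eta}+8\eta$. For small $\eta$ the law lies in $\Sat$.

The $(A,Y)$ entry of the precision matrix was zero. It is now $w_Aw_Y\kappa_A\kappa_Y$, where $\kappa_J\ne0$ is the coefficient of $J$ in $g_J$. Since $\theta=-(\Sigma^{-1})_{AY}/(\Sigma^{-1})_{YY}$, every law in $P_1$ has
\begin{equation}\label{eq:sep}
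|\theta|\ge w_Aw_Y|\kappa_A\kappa_Y|/M\ge c\eta\,\underline r_A\,\underline r_Y .
\end{equation}

\emph{The distance.} Let $\mathcal D$ be the data on all variables except $W_T$. It has the same law under $P_0$ and $P_1$. Now write $\xi\in\mathbb R^n$ and $W_T\in\mathbb R^{n\times|T|}$ for sample values. Given $\mathcal D$, the likelihood ratio of $W_T$ is
\[
\Lambda=\E_{\xi,u}\exp\big(\xi^\top W_Tu-\|\xi\|^2/2\big),
\]
where $\xi$ follows its posterior given $\mathcal D$ and $u$ is independent of it. Integrating over $W_T$ under $P_0$,
\[
\E_0[\Lambda^2\mid\mathcal D]=\E\exp\big(\langle\xi,\xi'\rangle\langle u,u'\rangle\big),
\]
where primes denote independent copies.

The posteriors for the $A$ and $Y$ parts are independent. By Lemma~\ref{lem:hide}(b), with probability $1-o(1)$ the posterior of $\xi$ is at most $1+o(1)$ times a Gaussian law with covariance norm at most $6\eta$ and mean $\mu$ satisfying
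\[
\|\mu\|^2\le16\,(w_A^2\sigma_A^2+w_Y^2\sigma_Y^2)\le32\eta\sqrt p .
\]
For independent scalars $V,V'\sim N(\mu_0,\sigma^2)$ and $|t|\sigma^2\le1/2$,
\[
\E e^{tVV'}=(1-t^2\sigma^4)^{-1/2}\exp\Big(\frac{t\mu_0^2}{1-t\sigma^2}\Big)\le\exp\big(t^2\sigma^4+2|t|\mu_0^2\big).
\]
Take $\eta\le1/12$, and apply this with $t=\langle u,u'\rangle\in[-1,1]$ in an eigenbasis of the covariance. Put $\phi=|T|^{1/2}t$, a normalized sum of independent signs. Using $|T|\ge p/3\ge n/3$,
\[
\E_0[\Lambda^2\mid\mathcal D]\le(1+o(1))\,\E\exp\big(36\eta^2nt^2+64\eta\sqrt p\,|t|\big)\le(1+o(1))\,\E e^{C\eta(1+\phi^2)} .
\]
Since $\E e^{s\phi^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$, the right-hand side is at most $1+C\eta+o(1)$ for small $\eta$. Bounding the conditional total variation by $\frac12(\E_0[\Lambda^2\mid\mathcal D]-1)^{1/2}$ and averaging over $\mathcal D$ gives
\[
\mathrm{TV}(P_0,P_1)\le C\sqrt\eta+o(1).
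\]
Choose $\eta$ and $n_0$ so that this is at most $(1-2\alpha)/2$. Then \eqref{eq:test} and \eqref{eq:sep} give $\ell(\G)\ge c\,\underline r_A\,\underline r_Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Honesty follows from Theorem~\ref{thm:1}, Lemma~\ref{lem:fits} and the union bound. The intersection is no longer than any of the nine intervals, so it suffices to find one short interval for each $\G$.

Consider $J\in\{A,Y\}$. If $J$ has few parents, (F3) gives $d_J+\rho(t_J)\le C\rho(0)\le C\underline r_J$. If all covariates are parents of $J$ and the covariates are sparse, then (F2) gives the bound $C\rho(p)$ and (F0) gives $C$. The better of these is at most $Cr(p)\le C\underline r_J$. If all covariates are parents of $J$ and the covariate subgraph is complete, then $J$ is heavy, and (F0) gives $C=C\underline r_J$. By Theorem~\ref{thm:1}, one of the intervals has expected length at most $C\{n^{-1/2}+\underline r_A\underline r_Y\}$ on $\Sat(\G)$. By Theorem~\ref{thm:2}, this is at most $C\ell(\G)$.
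\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item T. B. Armstrong, M. Koles\'ar, and S. Kwon. Bias-aware inference in regularized regression models. arXiv:2012.14823, 2020.
\item S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\item A. Belloni, V. Chernozhukov, and C. Hansen. Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies}, 81, 2014.
\item J. Bradic, J. Fan, and Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. \emph{Annals of Statistics}, 50, 2022.
\item T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics}, 45, 2017.
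\item T. T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association}, 106, 2011.
\item T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli}, 19, 2013.
\item T.-H. Chang, Z. Guo, and D. Malinsky. Post-selection inference for causal effects after causal discovery. arXiv:2405.06763, 2024.
\item X. Chen, L. Liu, and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.
\item K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 2001.
\item Y. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. \emph{Electronic Journal of Statistics}, 4, 2010.
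\item W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In \emph{Advances in Neural Information Processing Systems}, 2018.
\item S. L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\item L. Liu, R. Mukherjee, and J. M. Robins. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statistical Science}, 35, 2020.
\item M. G. Low. On nonparametric confidence intervals. \emph{Annals of Statistics}, 25, 1997.
\item D. Malinsky. A cautious approach to constraint-based causal model selection. arXiv:2404.18232, 2024.
\item R. Nickl and S. van de Geer. Confidence sets in sparse regression. \emph{Annals of Statistics}, 41, 2013.
\item J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 2008.
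\item J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. \emph{Annals of Statistics}, 34, 2006.
\item C. Uhler, G. Raskutti, P. B\"uhlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 41, 2013.
\item N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24, 2018.
\item M. Yuan. High dimensional inverse covariance matrix estimation via linear programming. \emph{Journal of Machine Learning Research}, 11, 2010.
\item R. Zhao. How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256, 2026.
\end{list}

\end{document}
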